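# Surrogate Objective Policy Search: A Counterexample and a Short Proof of a Corrected Guarantee of Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Thomas and Brunskill (2016a) that maximizing a consistent, piecewise Lipschitz estimate of performance yields a globally optimal policy in the limit. The theorem cannot be proved at its stated strength, because it is false. It fails for their own algorithm on a one-step problem with a smooth, one-parameter policy. We correct the statement, prove the corrected version with a single chain of three inequalities, and show that the covering condition that we add is the weakest possible for a guarantee of this kind.

## 1. Introduction

We study *surrogate objective policy search* (SOPS), which estimates the performance of every policy from a batch of data and returns the policy with the largest estimate. *Magical policy search* (MPS) is SOPS with the MAGIC estimator. Thomas and Brunskill (2016a, Theorem 1) state that the performance of SOPS converges almost surely to the optimum under two assumptions. The first is that the estimator is strongly consistent for each policy. The second is that the true and estimated objectives are Lipschitz on countably many cells, each of which has countable $\delta$-covers.

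A simpler proof of that statement does not exist, since the statement is false. We prove the following instead: **1)** the two assumptions do not imply convergence, even for MPS, **2)** convergence has a very short proof if the cells and Lipschitz constant do not vary with the data and the suboptimal policies have *finite* covers, and **3)** for any fixed objective and partition, this finiteness is necessary if the guarantee is to hold for all estimators. We also derive a guarantee for MPS on bounded parameter sets.

## 2. Notation and Problem Statement

We consider an episodic, possibly partially observable, decision process with finite horizon $L$ and bounded rewards. The performance of a policy, $v(\pi) := \mathbf{E}[\sum_{t=0}^{L}\gamma^t R_t \mid \pi]$, is therefore bounded. Let $\Pi$ be the *feasible set* of policies, $D_n$ the *historical data* from $n$ episodes, and $\hat v_n(\pi) := \hat v(\pi|D_n)$ an estimate of $v(\pi)$. Without regularization,

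$$\operatorname{SOPS}(D_n) \in \arg\max_{\pi\in\Pi}\hat v_n(\pi).$$

As in the original statement, we take this maximizer and an optimal policy, $\pi^\star$, to exist. Both exist in all of our counterexamples. The question is whether $v(\operatorname{SOPS}(D_n)) \xrightarrow{\text{a.s.}} v^\star := v(\pi^\star)$.

## 3. Background: Off-Policy Policy Evaluation (OPE)

Our main theorem does not depend on the form of the estimator. Our results about MPS use the following two estimators of Thomas and Brunskill (2016b).

Let $\rho_t^i$ be the importance weight of episode $i$ through time $t$, with $\rho_{-1}^i := 1$, and let $\bar\rho_t^i := \rho_t^i/(\frac1n\sum_k\rho_t^k)$. Let $\hat Q^\pi$ be the action-value function of an approximate model, and let $\hat V^\pi(s) := \mathbf{E}_{a\sim\pi(\cdot|s)}[\hat Q^\pi(s,a)]$. The *weighted doubly robust* (WDR) estimator is

$$\hat v_{\text{WDR}} := \frac1n\sum_{i=1}^n Y_i,\qquad Y_i := \sum_{t=0}^{L}\gamma^t\Big[\bar\rho_t^i\big(R_t^i-\hat Q^\pi(S_t^i,A_t^i)\big)+\bar\rho_{t-1}^i\hat V^\pi(S_t^i)\Big]. \tag{1}$$

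The MAGIC estimator is a convex combination, $\sum_j x_jg^{(j)}$, of finitely many estimators, one of which is WDR. For one-step episodes the others are $\frac1n\sum_i\hat V^\pi(S_0^i)$ and, optionally, the model's own prediction of $v(\pi)$. The weights minimize $x^\top\hat\Omega x+(x^\top\hat b)^2$ over the simplex. Here $\hat\Omega$ is a sample covariance matrix whose diagonal entry for WDR is $\frac{1}{n(n-1)}\sum_i(Y_i-\hat v_{\text{WDR}})^2$, and $\hat b_j$ is the distance from $g^{(j)}$ to a confidence interval, $I$, computed from WDR.

## 4. Background: Consistency of Batch Policy Search

The usual consistency proof has two stages. It first shows that $\hat v_n\to v$ uniformly, and then compares the maximizers of the two functions. Newey (1991) and Andrews (1992) give general conditions for the first stage, and Ng and Jordan (2000) carry out both stages for policy search. Thomas and Brunskill (2016a) follow the same plan, but with countable covers in place of finite ones. Their covering assumption reappears in the work of Weber et al. (2022, Appendix E), whose results we do not assess.

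Our proof instead uses an idea from Wald's (1949) analysis of maximum likelihood: cover only the bad parameters, and show that one good parameter eventually beats all of them. We claim no novelty for this idea.

Our counterexample also has precedents. Ng and Jordan (2000, Theorem 2) show that estimates of policy values need not converge uniformly, and Brandfonbrener et al. (2021) study overfitting of importance weighted objectives. The oscillation that we use is the familiar reason that sinusoids have infinite VC dimension (Vapnik, 1995) and that empirical characteristic functions need not converge uniformly on the line (Feuerverger and Mureika, 1977). We know of no earlier correction of the theorem considered here.

## 5. Why the Original Guarantee Fails

Consider a bandit with policies $\pi_0,\pi_1,\dots$, where $v(\pi_0)=1$ and every other policy has value zero. Let $\hat v_n$ agree with $v$, except that $\hat v_n(\pi_n)=2$. Each policy is misjudged at most once, so the estimator is consistent, and the partition into singletons satisfies the Lipschitz assumption. Yet SOPS returns $\pi_n$, which has value zero, for every $n\ge1$.

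The error in the original proof is in its Equation (2). Countability ensures that, almost surely, each policy in the cover has a time after which its estimate is accurate. That equation asserts that one time works for the whole cover, which does not follow.

The failure is not confined to contrived estimators. In Proposition 1, MPS converges almost surely to a suboptimal value, although it knows the reward function and all importance weights lie in $[\frac12,\frac32]$.

## 6. Theoretical Analysis of SOPS and MPS

Formal statements and complete proofs are in Appendix A. The argument for the corrected theorem is as follows. Choose finitely many representatives for the policies that are at least $\epsilon$ worse than $\pi^\star$. Eventually the estimate of $\pi^\star$ exceeds the estimate of every representative by more than $\epsilon/2$. The Lipschitz bound prevents the policies that they represent from closing this gap, so none of them is selected.

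Compared with the two-stage argument, this proof needs no uniform convergence step, no partition or Lipschitz constant for $v$, and no bound on the estimation error at the selected policy. It still allows partial observability and an optimum at a point discontinuity, and it tolerates vanishing optimization error.

## 7. Conclusion

We have shown that the published guarantee for SOPS is false, and have given a short proof of a corrected guarantee. Once the partition and Lipschitz constant are independent of the data, SOPS converges for every consistent, piecewise Lipschitz estimator if and only if our finite covering condition holds. General countable policy classes and unbounded parameter sets, both allowed by the original statement, require further assumptions.

## Appendix A. Theoretical Results

We state the assumptions in §A.1 and show in §A.2 why the new ones are needed. The main result is Theorem 1 in §A.3, whose proof depends only on §A.1. We apply it to MPS in §A.4.

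### A.1 Definitions and Assumptions

The first two assumptions are those of Thomas and Brunskill (2016a).

**Assumption 1** (Consistent OPE). *SOPS is unregularized, and $\hat v_n(\pi)\xrightarrow{\text{a.s.}}v(\pi)$ for each $\pi\in\Pi$.*

**Assumption 2** (Piecewise Lipschitz objectives). *There is a metric, $d$, on $\Pi$ with the following property. For every data set, $v$ is $K$-Lipschitz on each cell of one countable partition of $\Pi$, and $\hat v_n$ is $\hat K$-Lipschitz on each cell of another. For every $\delta>0$, each cell has a countable $\delta$-cover: a countable subset that contains a point within distance $\delta$ of each point of the cell.*

The remaining two assumptions are our correction.

**Assumption 3** (Fixed partition). *The partition for $\hat v_n$ and the constant $\hat K>0$ depend on neither $n$ nor the data.*

**Definition 1** ($\delta$-net). *Two policies are $\delta$-neighbors if they lie in the same cell of this fixed partition and are at distance at most $\delta$. A $\delta$-net of $B\subseteq\Pi$ is a subset of $B$ that contains a $\delta$-neighbor of every policy in $B$.*

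**Assumption 4** (Finite nets). *For all $\epsilon,\delta>0$, the set $B_\epsilon := \{\pi\in\Pi : v(\pi)\le v^\star-\epsilon\}$ has a finite $\delta$-net.*

### A.2 Discussion of Definitions and Assumptions

Assumption 4 holds whenever $\Pi$ is a bounded subset of $\mathbb{R}^m$ with finitely many cells, whatever their shapes. Infinitely many cells are also allowed in such a set, provided that each $B_\epsilon$ meets only finitely many of them. Without Assumption 4, MPS itself can fail.

**Proposition 1** (Counterexample). *There is a one-step problem for which MAGIC satisfies Assumptions 1–3 and $v^\star\ge\frac{15}{28}$, but $v(\operatorname{MPS}(D_n))\xrightarrow{\text{a.s.}}\frac12$, however ties are broken.*

**Proof** Let the state be uniform on $[0,1]$, let the actions be $0$ and $1$, and let the reward equal the action. The behavior policy selects actions uniformly. Write $S_i$ and $A_i$ for the state and action in episode $i$.

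Let $h:\mathbb{R}\to[0,1]$ be smooth with period one, equal to one within distance $\frac16$ of the integers, and equal to zero at distance $\frac14$ or more from them. Define

$$\phi(x) := \tfrac12+\tfrac14\big(h(x)-h(x-\tfrac12)\big).$$

Then $\phi$ takes values in $[\frac14,\frac34]$, has mean $\frac12$ over a period, equals $\frac34$ within $\frac16$ of the integers, and has $\phi(\frac12)=\frac14$.

The feasible policies are $\pi_\theta(1|s):=\phi(\theta s)$ for $\theta\ge1$. They are distinct, since $\inf\{s\ge0:\phi(\theta s)<\frac34\}$ is a positive constant divided by $\theta$. We therefore identify $\Pi$ with $[1,\infty)$ under the usual metric. The objective,

$$v(\theta)=\int_0^1\phi(\theta s)\,ds=\frac1\theta\int_0^\theta\phi(x)\,dx,$$

is continuous, tends to $\frac12$ as $\theta\to\infty$, and has $v(\frac76)=\frac67(\frac12+\frac18)=\frac{15}{28}>\frac12$. So its maximum is attained and is at least $\frac{15}{28}$.

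Give the approximate model the true reward function and the empirical distribution of initial states. The residuals in (1) vanish, and every estimator that MAGIC blends equals

$$\hat v_n(\theta)=\frac1n\sum_{i=1}^n\phi(\theta S_i).$$

Hence MAGIC equals $\hat v_n$, whatever its weights. Assumption 1 follows from the strong law of large numbers. Both $v$ and $\hat v_n$ are Lipschitz on all of $\Pi$ with constant $\max|\phi'|$, so Assumptions 2 and 3 hold.

We now locate the maximizers. Divide $[0,1)^n$ into $6^n$ cubes of side $\frac16$. Two of the points $j(S_1,\dots,S_n) \bmod 1$, for $j=0,\dots,6^n$, lie in the same cube. Subtracting their indices gives an integer $k\ge1$ such that every $kS_i$ is within $\frac16$ of an integer (this is Dirichlet's argument). Thus $\hat v_n(k)=\frac34$, the largest possible value. Every maximizer, $\theta_n$, therefore satisfies

$$\phi(\theta_nS_i)=\tfrac34\quad\text{for all } i\le n. \tag{2}$$

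Almost surely, the states $S_1,S_2,\dots$ are dense in $[0,1]$. On this event, suppose that a subsequence of $(\theta_n)$ has a finite limit, $\theta$. By (2) and continuity, $\phi(\theta S_i)=\frac34$ for all $i$, and so $\phi(\theta s)=\frac34$ for all $s\in[0,1]$. This fails at $s=1/(2\theta)$. Hence $\theta_n\to\infty$ and $v(\theta_n)\to\frac12$. ∎

In this example $\partial\pi_\theta/\partial\theta$ is bounded, and the proof also works for the countable feasible set $\{\frac76\}\cup\mathbb{N}_{>0}$. So the original theorem fails both for smooth parameterized policies and for countable policy classes. The proof also applies to ordinary importance sampling, $\frac2n\sum_iA_i\phi(\theta S_i)$, by keeping only the episodes with $A_i=1$.

We may take the partition to be either the single cell $[1,\infty)$ or the bounded cells $[i,i+1)$. So neither a finite partition alone nor finite covers of each cell alone would repair the theorem.

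Neither half of Assumption 3 can be dropped, even when $\Pi$ is compact. Let $\Pi=[0,1]$ and $v(\theta)=\theta$, and consider the consistent estimators

$$\theta+2\cdot\mathbf{1}\{\theta=1/n\}\qquad\text{and}\qquad\theta+2\max\{0,1-|n\theta-1|\}.$$

The first is $1$-Lipschitz on two cells that vary with $n$. The second is Lipschitz on a single cell, with a constant that varies with $n$. Both are maximized at $1/n$, whose value tends to zero.

Finally, we show that Assumption 4 cannot be weakened for any objective or partition. A particular estimator may succeed without it, but a guarantee for all estimators is impossible.

**Proposition 2** (Necessity). *Suppose that Assumptions 1–3 hold and that Assumption 4 fails for some $\epsilon$ and $\delta$. Then there is an estimator that satisfies Assumptions 1–3, with the same metric and partition, for which $v(\operatorname{SOPS}(D_n))\le v^\star-\epsilon$ for every $n$.*

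**Proof** Letting $n\to\infty$ in the Lipschitz bound for $\hat v_n$ shows that $v$ is $\hat K$-Lipschitz on each cell of the fixed partition. Since no finite subset of $B_\epsilon$ is a $\delta$-net, we can successively choose $\pi_1,\pi_2,\ldots\in B_\epsilon$, no two of which are $\delta$-neighbors.

Let $h_n(\pi):=\max\{0,1-2d(\pi,\pi_n)/\delta\}$ on the cell of $\pi_n$, and let $h_n:=0$ elsewhere. Fix $M>\max\{\hat K\delta/2,\ v^\star-\inf v\}$, and define the estimator $u_n:=v+Mh_n$. By the triangle inequality, each $\pi$ has $h_n(\pi)>0$ for at most one $n$, so $u_n$ is consistent. It is also $(\hat K+2M/\delta)$-Lipschitz on each cell, so Assumptions 1–3 hold.

If $h_n(\pi)=0$, then $u_n(\pi)\le v^\star<u_n(\pi_n)$. If $h_n(\pi)>0$ and $\pi\ne\pi_n$, then

$$u_n(\pi)-u_n(\pi_n)\le(\hat K-2M/\delta)\,d(\pi,\pi_n)<0.$$

So SOPS returns $\pi_n\in B_\epsilon$. ∎

### A.3 Primary Theoretical Result

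**Theorem 1** (Global optimality, corrected). *If Assumptions 1–4 hold, then $v(\operatorname{SOPS}(D_n))\xrightarrow{\text{a.s.}}v^\star$. More generally, $v(\hat\pi_n)\xrightarrow{\text{a.s.}}v^\star$ for any policies $\hat\pi_n\in\Pi$ such that $\hat v_n(\hat\pi_n)\ge\hat v_n(\pi^\star)-\eta_n$, where $\eta_n\xrightarrow{\text{a.s.}}0$.*

**Proof** SOPS is the case $\eta_n=0$. Fix $\epsilon>0$, and let $C$ be a finite $\delta$-net of $B_\epsilon$, where $\delta:=\epsilon/(2\hat K)$. For each $c\in C$, Assumption 1 gives

$$\hat v_n(\pi^\star)-\eta_n-\hat v_n(c)\xrightarrow{\text{a.s.}}v^\star-v(c)\ge\epsilon.$$

Since $C$ is finite, almost surely there is an $N$ such that the left side exceeds $\epsilon/2$ for all $c\in C$ and $n\ge N$. For such $n$, and any $\pi\in B_\epsilon$ with $\delta$-neighbor $c\in C$,

$$\hat v_n(\pi)\overset{(a)}{\le}\hat v_n(c)+\frac\epsilon2\overset{(b)}{<}\hat v_n(\pi^\star)-\eta_n\overset{(c)}{\le}\hat v_n(\hat\pi_n),$$

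where **(a)** is the Lipschitz bound, **(b)** holds because $n\ge N$, and **(c)** is the hypothesis on $\hat\pi_n$. Hence $\hat\pi_n\notin B_\epsilon$, that is, $v(\hat\pi_n)>v^\star-\epsilon$, for all $n\ge N$. Intersecting these probability-one events over $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

### A.4 Application to MPS

MAGIC's weights solve a data-dependent optimization problem, so it is not evident that MAGIC satisfies Assumption 3. We avoid this question by treating MPS as an approximate maximizer of WDR.

**Corollary 1** (Global optimality of MPS). *Let $\Pi$ be a bounded subset of $\mathbb{R}^m$, and let the approximate model be fixed. Let the episodes be drawn independently from one behavior policy, with respect to which every feasible policy is absolutely continuous. Suppose that there are constants $\alpha,\beta>0$ and $r_n\to0$ such that, for all policies and data:*

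1. *$\rho_t^i\ge\alpha$, and each of $\rho_t^i$, $\hat Q^\pi(S_t^i,A_t^i)$, and $\hat V^\pi(S_t^i)$ is at most $\beta$ in magnitude and is $\beta$-Lipschitz in $\pi$;*
2. *MAGIC's interval, $I$, is nonempty and lies in $[\hat v_{\mathrm{WDR}}-r_n,\ \hat v_{\mathrm{WDR}}+r_n]$.*

*Then $v(\operatorname{MPS}(D_n))\xrightarrow{\text{a.s.}}v^\star$.*

The second condition holds for a Hoeffding-type interval that is centered at WDR and has half-width a constant times $n^{-1/2}$. We do not verify it for bootstrap intervals.

**Proof** For each policy, the strong law shows that the denominators of the $\bar\rho_t^i$ tend to one and that

$$\hat v_{\text{WDR}}\xrightarrow{\text{a.s.}}\sum_{t=0}^L\gamma^t\,\mathbf{E}\big[\rho_tR_t-\rho_t\hat Q^\pi(S_t,A_t)+\rho_{t-1}\hat V^\pi(S_t)\big]=v(\pi),$$

where the two model terms cancel after averaging over $A_t$.

These denominators are at least $\alpha$ and are $\beta$-Lipschitz. So, by (1), there is a constant $M$, independent of $n$ and the data, such that every $Y_i$ is $M$-Lipschitz in $\pi$ and has $|Y_i|\le M$. Hence WDR and its limit, $v$, are $M$-Lipschitz, and WDR satisfies Assumptions 1–4 with a single cell.

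For $n\ge2$, compare MAGIC's weights, $x$, with the weights that select WDR alone. Since $\hat\Omega$ is positive semidefinite, this gives $(x^\top\hat b)^2\le M^2/(n-1)+r_n^2$. Also, $|g^{(j)}-\hat v_{\text{WDR}}|\le\hat b_j+r_n$ for each $j$. So, for every policy,

$$|\hat v_{\text{MAGIC}}-\hat v_{\text{WDR}}|\le x^\top\hat b+r_n\le\frac{M}{\sqrt{n-1}}+2r_n=:e_n.$$

A maximizer of MAGIC therefore maximizes WDR to within $2e_n$, and Theorem 1 applies with $\eta_n=2e_n$. ∎
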